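# Sharp Recovery Thresholds for Square Non-degenerate Matrices of Small Rank under Correlated Erasures

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines how many noiseless measurements are needed to complete a non-degenerate matrix of small rank when erasures come in bursts or strike several channels together. We use the two erasure models of Gao et al. For fixed rank $r$, aspect ratio and correlation range, we lower their bound of $O(n^{2-\frac1{r+1}}\log^{\frac1{r+1}}n)$ observations to the optimal $O(n\log n)$. The method needs no incoherence and runs in time polynomial in $n$ and a bit-precision parameter. With high probability it succeeds for all non-degenerate matrices at once. For $n\times n$ matrices with identical channels, correlation range $n^{o(1)}$, and $r\log^2(2r)$ at most a small multiple of $\log n$, we obtain the threshold with its leading constant. We also show that information cascading alone, started from consecutive rows, reaches the same temporal threshold at any rank much smaller than the mean length of an observed run.**

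***Index Terms*—low rank, matrix completion, correlated erasures, sharp threshold, phasor measurement unit.**

## I. Introduction

Phasor measurement units (PMUs) record many related quantities on a common clock. The matrix of their readings is therefore close to low rank, and lost readings can be estimated by matrix completion. These losses are seldom independent. A link may stay down for many samples, and one lost packet removes every channel of a PMU.

Most recovery guarantees concern independent erasures and incoherent matrices. In that setting $O(\mu_0nr\log n)$ entries suffice for an $n\times n$ matrix of rank $r$ and incoherence $\mu_0$ [13], [24], which is optimal [5]. Without incoherence, Kelner et al. [15] complete 99% of the rows and columns from independent samples, and they complete the rest under a regularity assumption. Expander patterns allow exact recovery under strengthened incoherence conditions [2], [4]. The criteria of [22] apply to arbitrary patterns and generic matrices, but give no efficient algorithm. Hankel methods [25] tolerate consecutive losses by assuming additional dynamical structure.

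The closest work is that of Gao, Wang, Ghiocel, Chow, Fardanesh and Stefopoulos [11]. They assume only that the matrix is non-degenerate, and they analyze information cascading matrix completion (ICMC) [18]. Suppose that bursts of length $\tau$ start at each entry with probability $1-p$. Their Theorem 1 gives recovery with probability $1-n^{-\gamma}$ if

$$p^{\tau(r+1)}\ge c(\gamma)\,\tau r\log n/n. \tag{1}$$

This requires about $n^{2-1/(r+1)}$ observations, as does their Theorem 2 on channel correlation. They ask whether the bound can be lowered.

We make three contributions, all for noiseless non-degenerate matrices.

1. We give a deterministic condition on the observed pattern under which every entry of every such matrix is recovered, in time polynomial in $n$ and a precision parameter. For bounded aspect ratio and correlation range and $r\le\log n$, both models of [11] meet it with $O(n(r\log^2(2r)+\log n))$ observations. For larger $r$ the first term gains a factor $r/\log n$.
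2. For square matrices with identical channels, correlation range $n^{o(1)}$ and $r\log^2(2r)\le c\log n$, we find the sharp threshold in both models. It is governed by the number of separate runs or packets received, rather than by the number of entries.
3. For ICMC started from consecutive rows, we replace the exponent $\tau(r+1)$ in (1) by $\tau+r$, at every rank. When $r(1-p)\to0$, ICMC reaches the temporal threshold of item 2.

Section II states the deterministic condition. Section III treats correlated erasures. Section IV presents and analyzes the recovery method, and Section V discusses what remains open.

## II. Low-rank Matrix Completion

### A. Non-degenerate matrices and ICMC

Let $M=XY^T\in\mathbb C^{n_1\times n_2}$ have rank $r\ge1$, with rows indexed by time and columns by channel. Put $n=\max(n_1,n_2)\ge2$ and $\rho=\min(n_1,n_2)/n$. The matrix is *non-degenerate* if any $r$ rows of $X$, and any $r$ rows of $Y$, are independent. Equivalently, all its $r\times r$ submatrices are invertible. Logarithms are natural, $\sigma_l$ is the $l$th largest singular value, and $\|\cdot\|_*$ is the nuclear norm.

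The observed set $\Omega$ is a bipartite graph whose vertices are the rows and the columns. The map $P_\Omega$ zeroes the unobserved entries. Give each row measure $\mu(i)=1/n_1$ and each column measure $\mu(j)=1/n_2$. The *loss* of a block $S\times T$ is the total measure of the rows and columns outside it.

ICMC repeatedly takes a vertex with $r$ determined neighbors and finds its factor by solving $r$ linear equations. If some vertex has degree below $r$, its factor can be perturbed without changing any observation. Then no non-degenerate matrix is determined, and we say that *recovery is impossible*.

Our method is given $r$ and an integer $L\ge\log_2(4n)$ such that

$$|M_{ij}|\le2^L,\qquad \sigma_r(M_{IJ})\ge2^{-L}\quad\text{whenever }|I|=|J|=r.$$

It reads polynomially many bits of each observed entry. It *recovers* $M$ if it returns every entry to within $2^{-L}$. Every sufficiently large $L$ is valid for a given non-degenerate $M$, and $L$ affects only the running time. For Gaussian integer entries of $\ell$ bits one can take $L=O(r(\ell+\log n))$, and rounding then gives $M$ exactly.

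### B. Patterns that guarantee recovery

Fix an integer $1\le g\le r$, and put $w=2^{-70}/(rg)$. Call $\Omega$ *admissible* if $\rho n\ge64r$ and the following hold.

**(A)** If vectors $x_v$ of norm at most one are attached to the vertices, and $E_{ij}=\langle x_i,x_j\rangle$ vanishes on $\Omega$, then

$$\frac{\|E\|_F^2}{n_1n_2}\le w\Big(w+\sum_v\mu(v)\|x_v\|^2\Big).$$

**(B)** Some matrix $G$ supported on $\Omega$ has $0\le G_{ij}\le1/(4rn)$ and $|G(S,T)-\mu(S)\mu(T)|\le2^{-15}$ for every block. Here $G(S,T)$ is the sum of $G$ over $S\times T$.

**(C)** Every nonempty vertex set $Q$ with $\mu(Q)\le1/8$ contains a vertex with at least $r$ neighbors outside $Q$.

Admissibility does not involve $M$, and it is preserved when observations are added.

**Theorem 1.** *Let $\Omega$ be admissible. Then every non-degenerate $M$ of rank $r$ is the only matrix of rank at most $r$ with its observed entries. The deterministic Algorithm 2 recovers it in $2^{O(r/g)}\operatorname{poly}(n,L)$ bit operations.*

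The proof is in Section IV. The choice $g=\lceil r/\log n\rceil$ gives polynomial time. When $\Omega$ is admissible for this $g$, we say that *universal recovery holds*.

For example, let $n_1=n_2\ge64r$, and let $\Omega$ be $D$-regular with $D\ge4r$ and second singular value $\lambda\le wD$.

- The matrix $(|E_{ij}|^2)$ has nuclear norm at most $\frac12\sum_v\|x_v\|^4$ and is orthogonal to the biadjacency matrix $N$. Pairing it with $(D/n)\mathbf1\mathbf1^T-N$ gives (A).
- The expander mixing lemma gives (B) with $G=N/(Dn)$.
- The same lemma bounds the average degree inside $Q$ by $D/16+\lambda<D-r$, which gives (C).

Thus, for fixed $r$, one Ramanujan graph [17] with $O(n)$ edges serves all non-degenerate matrices. No such pattern exists for all incoherent matrices of rank two [2].

## III. Matrix Completion with Correlated Erasures

### A. A common description of the erasure models

A random $\Omega$ *has rate $\beta$* if, under some coupling, it contains a random set $\Omega_0$ such that

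$$\Pr(B\subseteq\Omega_0)\le\beta^{|B|},\qquad \Pr(B\cap\Omega_0=\emptyset)\le(1-\beta)^{|B|} \tag{2}$$

for every set $B$ of entries. We will form $\Omega_0$ by keeping one entry from each cluster of observations. The algorithm knows neither $\Omega_0$ nor $\beta$.

**Lemma 1.** *Suppose the events $R_e=\{e\in\Omega_0\}$ have probability $\beta$ and can be ordered as follows. Each is disjoint from some of the earlier events, and independent of the $\sigma$-field generated by the other earlier events. Then (2) holds.*

*Proof:* Let $e$ be the last element of $B$, and let $B'$ consist of the earlier elements of $B$ of the independent kind. If $B'\ne B\setminus e$, then $\Pr(B\subseteq\Omega_0)=0$. Otherwise this probability equals $\beta\Pr(B'\subseteq\Omega_0)$. Also,

$$\Pr(R_e,\ (B\setminus e)\cap\Omega_0=\emptyset)=\beta\Pr(B'\cap\Omega_0=\emptyset)\ge\beta\Pr((B\setminus e)\cap\Omega_0=\emptyset).$$

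Both inequalities follow by induction. ∎

**Theorem 2.** *There is an absolute constant $C\ge3$ with the following property. If $\Omega$ has rate $\beta$ and $D:=\beta\rho n\ge Crg\log^2(2r)$, then $\Omega$ is admissible except with probability at most*

$$C\big[n(eD/r)^{r-1}e^{-D}+e^{-D/2}+e^{-\log^2n}\big]. \tag{3}$$

*Proof:* We verify the conditions for $\Omega_0$. Note that $\beta n_1n_2=Dn$ and $n\ge\rho n\ge D$. For large $C$ we have $D\ge64r$ and $(eD/r)^r\le e^{D/8}$.

Let $\omega_e$ be the indicator of $e\in\Omega_0$. As in [21], expand $\prod_{e\in B}(1+(z-1)\omega_e)$ for $z\ge1$, and $\prod_{e\in B}(z+(1-z)(1-\omega_e))$ for $0<z\le1$. Then (2) gives

$$\mathbb E\,z^{|B\cap\Omega_0|}\le\exp((z-1)\beta|B|). \tag{4}$$

*Condition (B).* Take $G_e=\omega_e/(Dn)$. By (4) and the Chernoff bound, a given block violates (B) with probability at most $2\exp(-2^{-30}Dn/3)$. There are at most $4^n$ blocks, so the total is at most $e^{-n}$. Outside this event we also have $|\Omega_0|\le2Dn$.

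*Condition (C).* Let $Q$ have $a=xn_1$ rows and $b=yn_2$ columns. Let $B$ be the set of entries with exactly one end in $Q$. Since $2xy\le x^2+y^2$,

$$\beta|B|=\beta n_1n_2(x+y-2xy)\ge D[a(1-x)+b(1-y)].$$

If $Q$ violates (C), then $|B\cap\Omega_0|\le(r-1)(a+b)$. Apply (4) with $z=r/D$, and use $\binom{n_1}a\le(e/x)^a$ and its analogue for columns. Some set of these sizes violates (C) with probability at most $\eta^{a+b}$, where

$$\eta=\max_{1/n\le x\le1/8}\frac ex\,(D/r)^{r-1}e^{-(D-r)(1-x)}.$$

The function is log-convex, so its maximum is at an endpoint. Hence

$$\eta\le e^3n(eD/r)^{r-1}e^{-D}+8e\cdot e^{-3D/4}.$$

If $\eta\le1/2$, the sum over $(a,b)\ne(0,0)$ is at most $6\eta$. Otherwise the bound $6\eta$ is trivial.

*Condition (A).* This is a localized max-norm estimate of the kind studied in [10]. We prove it by a PAC-Bayes margin argument [16].

For each $\alpha\in\{1,\frac12,\frac14,\dots\}$ with $\alpha\ge1/D$, put $k=\lceil96\alpha^{-2}\log D\rceil$. For an array of signs $\xi=(\xi_v^l)_{l\le k}$, define

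$$B(\xi)=\Big\{(i,j):\Big|\frac1k\sum_l\xi_i^l\xi_j^l\Big|\ge\frac\alpha4\Big\},\qquad f(\xi)=\frac\beta2|B(\xi)|-|B(\xi)\cap\Omega_0|.$$

By (4) with $z=1/e$, we have $\mathbb E_{\Omega_0}e^{f(\xi)}\le1$. Let $\pi_0$ be the uniform law on arrays, and put $s=(n/D)\log^4D\ge\log^4n$. By Markov's inequality, $\mathbb E_{\pi_0}e^f\le e^s$ for all these $\alpha$, except with probability $(1+\log_2n)e^{-s}\le e^{-\log^2n}$. On this event the variational formula for relative entropy gives

$$\mathbb E_\pi f\le\mathrm{KL}(\pi\|\pi_0)+s\quad\text{for every law }\pi. \tag{5}$$

Now take any vectors as in (A), and put $h=\sum_v\mu(v)\|x_v\|^2$. The real and imaginary parts of $E$ are real inner products of vectors with the same norms. We may therefore assume that the vectors are real, at the cost of a factor two.

Draw a standard Gaussian vector $u$. Given $u$, draw independent signs $\xi_v$ with means $\|x_v\|\operatorname{sign}\langle x_v,u\rangle$. Let $\pi$ be the law of $k$ independent repetitions. A sign of mean $m$ has relative entropy at most $m^2$ from a fair sign. Convexity therefore gives $\mathrm{KL}(\pi\|\pi_0)\le knh$.

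For nonzero $x_i$ and $x_j$,

$$\mathbb E\,\xi_i\xi_j=\frac2\pi\|x_i\|\|x_j\|\arcsin\frac{E_{ij}}{\|x_i\|\|x_j\|},$$

and the mean is zero otherwise. It thus vanishes on $\Omega_0$ and always has modulus at least $|E_{ij}|/2$. By Hoeffding's inequality, an entry of $\Omega_0$ lies in $B(\xi)$ with probability at most $D^{-2}$. An entry with $|E_{ij}|\ge\alpha$ lies there with probability at least $1/2$.

Let $\lambda_\alpha$ be the fraction of entries with $|E_{ij}|\ge\alpha$. Then (5) gives

$$\tfrac14\lambda_\alpha Dn-2n/D\le knh+s.$$

Summing over the $O(\log D)$ values of $\alpha$, we obtain

$$\frac{\|E\|_F^2}{n_1n_2}\le\frac4{D^2}+\sum_\alpha4\alpha^2\lambda_\alpha=O\Big(\frac{h\log^2D}{D}+\frac{\log^4D}{D^2}\Big).$$

For large $C$ the right side is at most $w(h+w)$. ∎

Write

$$\psi=r\lceil r/\log n\rceil\log^2(2r)+\log n.$$

Theorems 1 and 2 have two consequences.

**(U1)** For each $\gamma>0$ there is $c(\gamma)$ such that $D\ge c(\gamma)\psi$ gives universal recovery with probability at least $1-n^{-\gamma}$. The last term of (3) is small enough because $n\ge D$.

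**(U2)** Fix $\varepsilon>0$. If $r\log^2(2r)\le C^{-1}\log n$ and $D\ge(1+\varepsilon)\log n$, universal recovery holds with probability tending to one. Indeed, $g=1$ and $r=o(D)$, so $(eD/r)^r=e^{o(D)}$.

### B. Temporal correlation

In the first model of [11], a burst starts at each entry of column $j$ independently with probability $1-p_j$. It erases $\tau_j$ consecutive entries. Put $p=\min_jp_j$ and $\tau=\max_j\tau_j$.

**Theorem 3.** *(i) For each $\gamma>0$ there is $c(\gamma)$ such that universal recovery holds with probability at least $1-n^{-\gamma}$ if*

$$p^\tau\ge c(\gamma)\,\tau\psi/(\rho n).$$

*Now let $n_1=n_2=n\to\infty$, $p_j=p$ and $\tau_j=\tau$, and fix $\varepsilon>0$. Each conclusion below holds with probability tending to one.*

*(ii) If $r\log^2(2r)\le C^{-1}\log n$ and $np^\tau(1-p)\ge(1+\varepsilon)\log n$, universal recovery holds.*

*(iii) If $\tau=n^{o(1)}$, $p\le\tau/(\tau+1)$ and $np^\tau(1-p)\le(1-\varepsilon)\log n$, recovery is impossible.*

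*(iv) Let $r$ and $\tau$ be fixed, and write $np^\tau=\log n+(r-1)\log\log n+\omega$. Universal recovery holds if $\omega\to+\infty$, and recovery is impossible if $\omega\to-\infty$.*

*Proof:* Replace each $p_j$ by $p$ and each $\tau_j$ by $\tau$, and let bursts also start before row 1. These changes only remove observations.

Put $(i,j)$ in $\Omega_0$ if, in column $j$, a burst starts at row $i-\tau$ and none starts at rows $i-\tau+1,\dots,i$. Such an entry is observed. Two of these events in one column are disjoint if their rows differ by at most $\tau$. Any other two depend on disjoint sets of burst indicators. By Lemma 1, $\Omega$ has rate

$$\beta=p^\tau(1-p). \tag{6}$$

Part (ii) now follows from (U2). For (i), first lower $p$ to $p\tau/(\tau+1)$. The rate is then at least $p^\tau/(e(\tau+1))$, and (U1) applies.

For (iii), consider one column in the original model. A burst at row 1 has probability at least $1/(\tau+1)$ and erases the first $\tau$ rows. Divide the other rows into at most $\lceil n/m\rceil$ intervals of length at most $m=\lceil\sqrt n\rceil$. An interval contains an observation only if its first entry is observed or an observed run begins inside it. This has probability at most $p^\tau+m\beta\le(m+\tau+1)\beta$.

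Erasure events are increasing in the independent burst indicators, so they are positively correlated by Harris's inequality [14]. The column is therefore empty with probability at least

$$\frac{(1-(m+\tau+1)\beta)^{\lceil n/m\rceil}}{\tau+1}\ge n^{-1+\varepsilon-o(1)}.$$

The $n$ columns are independent, so one of them is empty with probability tending to one.

For (iv), monotonicity lets us assume $|\omega|\le\log\log n$. Then $D=np^\tau-o(1)$, and (3) is $O(e^{-\omega})+o(1)$. Conversely, rows $\tau,2\tau,\dots$ have independent $\mathrm{Bin}(n,p^\tau)$ degrees. Each equals $r-1$ with probability $\Theta(e^{-\omega}/n)$. ∎

The quantity $np^\tau(1-p)$ is, up to boundary effects, the mean number of observed runs in a channel. It increases on $0\le p\le\tau/(\tau+1)$, and larger $p$ only adds observations. Parts (ii) and (iii) therefore locate the transition at $\log n$ runs per channel.

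Temporal correlation also makes neighboring rows share columns. ICMC can exploit this by passing through overlapping observed blocks, an idea used for deterministic patterns in [3].

**Theorem 4.** *In the temporal model, start ICMC from rows $1,\dots,r$. It recovers every non-degenerate matrix of rank $r$, over any field,*

*(i) with probability at least $1-n^{-\gamma}$, if $p^{\tau+r}\ge c(\gamma)(\tau+r)\log n/(\rho n)$ for a suitable $c(\gamma)$;*

*(ii) with probability tending to one, if $n_1=n_2=n\to\infty$, $r(1-p)\to0$ and $np^\tau(1-p)\ge(1+\varepsilon)\log n$ for a fixed $\varepsilon>0$.*

*Proof:* Use the coupling in the preceding proof. Suppose that every window of $r+1$ consecutive rows has $r$ fully observed columns. Once the first $r$ rows of a window are determined, so are these columns, and then so is its last row. By induction all rows are determined. Every column with $r$ observations is then determined too.

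A column is fully observed in a given window with probability $p^{\tau+r}$. Next, repeat the construction of $\Omega_0$ with $\tau+r-1$ in place of $\tau$. A selected entry in a row $i\ge r$ is the last of $r$ consecutive observations. By (2), ICMC fails with probability at most

$$n_1\Pr\big(\mathrm{Bin}(n_2,p^{\tau+r})<r\big)+n_2\exp\big(-(n_1-r+1)p^{\tau+r-1}(1-p)\big). \tag{7}$$

For (i), lower $p$ by the factor $(\tau+r)/(\tau+r+1)$. This reduces $p^{\tau+r}$ by a factor of at most $e$, and makes $1-p\ge1/(\tau+r+1)$. The hypothesis forces $n_1\ge2r$. For large $c(\gamma)$ both terms are at most $n^{-\gamma}/2$, the first by the Chernoff bound.

For (ii), we have $p^r\to1$ and $np^{\tau+r}/(r\log n)\to\infty$. Thus $r=o(n)$, and the first term tends to zero. The second is at most $n^{-\varepsilon+o(1)}$. ∎

For constant $\rho$, condition (1) implies the condition in (i), up to the constant. For fixed $r$ and $\tau$, ICMC needs only $n^{1+r/(\tau+r)+o(1)}$ observations. The exponent falls as $\tau$ grows, in line with the experiments in [11].

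### C. Channel correlation

In the second model of [11], PMU $i$ has $d_i\le d_{\max}$ channels. At each instant its packet arrives with probability $q_i$. Channel $j$ of an arriving packet survives with probability $p_{ij}$. All these choices are independent.

**Theorem 5.** *(i) For each $\gamma>0$ there is $c(\gamma)$ such that universal recovery holds with probability at least $1-n^{-\gamma}$ if*

$$p_{ij}q_i\ge c(\gamma)\,d_{\max}\psi/(\rho n)\quad\text{for all }i,j.$$

*Now let $n_1=n_2=n\to\infty$, $d_i=d$, $q_i=q$ and $p_{ij}=p$. Put $\beta=q(1-(1-p)^d)/d$, and fix $\varepsilon>0$. Each conclusion below holds with probability tending to one.*

*(ii) If $r\log^2(2r)\le C^{-1}\log n$ and $n\beta\ge(1+\varepsilon)\log n$, universal recovery holds.*

*(iii) If $d=o(n/\log n)$ and $n\beta\le(1-\varepsilon)\log n$, recovery is impossible.*

*Proof:* Lower each $p_{ij}$ to $\underline p_i=\min_jp_{ij}$. From each packet that has a surviving channel, select one such channel uniformly. A given entry of PMU $i$ is selected with probability

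$$\beta_i=q_i(1-(1-\underline p_i)^{d_i})/d_i\ge q_i\underline p_i/d_{\max}.$$

Thin the selections independently to the common probability $\min_i\beta_i$. Selections within a packet are mutually exclusive, and distinct packets are independent. Lemma 1, (U1) and (U2) give (i) and (ii).

In (iii), the rows are independently empty with probability $(1-d\beta)^{n/d}\ge n^{-1+\varepsilon-o(1)}$. ∎

For $r\le\log n$ and constant $\rho$ and $d_{\max}$, condition (9) of [11] therefore suffices alone, and their more demanding condition (8) can be dropped. Theorem 5 also shows how the threshold varies with $q$ when $pq$ is fixed. The bound in [11] does not reflect this dependence.

## IV. A Rescaling and Cascading Method for Data Recovery

Throughout this section $\Omega$ is admissible. We first estimate most of $M$ and then repair the rest, a strategy used in [15] for independent samples.

The first stage combines the log-det heuristic [8], [19] with reweighting of rows and columns of high leverage [6], [9], [23]. The second stage must isolate a block with no wrong vertex, although no fresh samples are available to test it. ICMC then finishes from that block.

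### A. Estimating most rows and columns

**Lemma 2.** *Let $m\ge1$ be an integer and $\nu>0$. If $P_\Omega(E)=0$ and $\sum_{l>m}\sigma_l(E)\le\nu$, then $\|E_{ST}\|_F\le\nu/\sqrt m$ on some block of loss at most $32mw$.*

*Proof:* Put $\epsilon=32mw$, $\bar n=\sqrt{n_1n_2}$ and $\lambda_0=4\nu/(\epsilon\bar n)$. Let $\phi(y)=y$ on $[0,1]$ and $\phi(y)=1+\log y$ for $y>1$. Minimize

$$\sum_v\mu(v)\phi(\|x_v\|^2/\lambda)+\epsilon\log\lambda$$

over $\lambda\ge\lambda_0$ and factorizations $E_{ij}=\langle x_i,x_j\rangle$ in $\mathbb C^n$. The objective is coercive, so a minimizer exists. At the minimizer, put

$$s_v^2=\phi'(\|x_v\|^2/\lambda)\in(0,1],\qquad E'_{ij}=s_is_jE_{ij},\qquad h=\sum_v\mu(v)\min(1,\|x_v\|^2/\lambda).$$

Optimality in $\lambda$ gives $h\le\epsilon$, with equality if $\lambda>\lambda_0$.

Since $\phi$ is concave, the chosen factorization also minimizes the linearization $\sum_v\mu(v)s_v^2\|x_v\|^2$, whose value is $\lambda h$. Comparing with a balanced singular value factorization of $E'$ gives $\|E'\|_*\ge\bar n\lambda h/2$.

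Condition (A), applied to the vectors $s_vx_v/\sqrt\lambda$, gives

$$\|E'\|_F\le\lambda\bar n\sqrt{2w\epsilon}=\frac{\lambda\bar n\epsilon}{4\sqrt m}. \tag{8}$$

Also $\sigma_l(E')\le\sigma_l(E)$, so $\|E'\|_*\le\sqrt m\|E'\|_F+\nu$. If $\lambda>\lambda_0$, these bounds yield $\bar n\lambda\epsilon/2\le\bar n\lambda\epsilon/4+\nu$, a contradiction. Hence $\lambda=\lambda_0$, and the right side of (8) is $\nu/\sqrt m$.

The vertices with $s_v<1$ have measure at most $h\le\epsilon$. Delete them. ∎

The first stage maintains a matrix $Z$ with $P_\Omega(Z)=P_\Omega(M)$, and integers $t,a_v\ge0$. Define

$$W_{ij}=2^{t-a_i-a_j}Z_{ij},\qquad F(W)=\sum_l\log(1+\sigma_l(W)),$$

$$\Phi=F(W)-16rt+2^{12}r\sum_v\mu(v)a_v.$$

For a compact singular value decomposition $W=U\Sigma V^*$, put $A_1=(I+U\Sigma U^*)^{-1/2}$ and $A_2=(I+V\Sigma V^*)^{-1/2}$.

> **Subroutine 1** Rescale($P$)
>
> Set $Z=P_\Omega(M)$, $t=0$ and all $a_v=0$. Until $\Phi\le-16rP$, apply whichever of the following moves gives the least $\Phi$.
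>
> 1. Increase $t$ by one.
> 2. Increase one $a_v$ by one.
> 3. Change $Z$ so that $W$ is replaced by a minimizer, up to additive error one, of $\|A_1W'A_2\|_*$ subject to $P_\Omega(W')=P_\Omega(W)$.
>
> **Return:** $Z$ and the *retained* vertices, those with $a_v\le t/4$.

**Lemma 3.** *In every state, some move lowers $\Phi$ by at least $1/n$.*

*Proof:* For any matrices $X,Y$ with equally many columns,

$$2F(XY^*)\le\log\det(I+XX^*)+\log\det(I+YY^*). \tag{9}$$

To see this, take a compact decomposition $XY^*=U'\Sigma'V'^*$. Then $I+\Sigma'=[I,\ U'^*X][I,\ V'^*Y]^*$. Apply Cauchy–Binet and Cauchy–Schwarz, and use $X^*U'U'^*X\preceq X^*X$ and its analogue for $Y$. Equality holds for $X=U\Sigma^{1/2}$ and $Y=V\Sigma^{1/2}$.

Write $\sigma_l=\sigma_l(W)$, and put

$$\kappa=\sum_l\frac{\sigma_l}{1+\sigma_l},\qquad \ell_i=\sum_l|U_{il}|^2\frac{\sigma_l}{1+\sigma_l}.$$

Define $\ell_j$ for columns in the same way, using $V$. The $\ell_v$ sum to $\kappa$ on each side.

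Move 1 raises $F$ by at most $\kappa$, so it suffices if $\kappa\le15r$. Move 2 halves one row of a factor, which multiplies the corresponding determinant in (9) by $1-3\ell_v/4$. It therefore lowers $F$ by at least $3\ell_v/8$. With $b=2^{14}$, it suffices if $\ell_v>br\mu(v)$. We may thus assume

$$15r<\kappa\le br,\qquad \ell_v\le br\mu(v)\quad\text{for all }v. \tag{10}$$

Concavity of $\log\det$ gives $\log\det(I+XX^*)\le F(W)+\|A_1X\|_F^2-\kappa$, and likewise for $Y$ and $A_2$. Choose $W'=XY^*$ so that $A_1X$ and $A_2Y$ are balanced singular value factors of $A_1W'A_2$. Then (9) gives

$$F(W')\le F(W)+\|A_1W'A_2\|_*-\kappa.$$

It is now enough to exhibit a feasible $W'$ with $\|A_1W'A_2\|_*\le11r$.

*Construction of $W'$.* Let $\tilde M_{ij}=2^{t-a_i-a_j}M_{ij}$ and $E=\tilde M-W$, so that $P_\Omega(E)=0$. Split $W=W_{>1}+W_{\le1}$ by the size of its singular values. By (10), both $\operatorname{rank}W_{>1}$ and $\|W_{\le1}\|_*$ are at most $2br$.

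Apply Lemma 2 with $m=4b^2r$ and $\nu=2br$. It gives a block of loss at most $\epsilon=128b^2rw\le1/(100b^2)$. Let $\Pi_1,\Pi_2$ be the coordinate projections onto its rows and columns. Then

$$\Delta=\Pi_1E\Pi_2\quad\text{satisfies}\quad\|\Delta\|_F\le\sqrt r.$$

The matrix $W'=W+\Delta$ is feasible.

*Few singular values of $W$ exceed 4.* Write $W_{>1}=U_1\Sigma_1V_1^*$. Row $v$ of $U_1$ or $V_1$ has squared norm at most $2\ell_v$. The deleted rows thus have total squared norm at most $2br\epsilon$. So $\Pi_1U_1$ and $\Pi_2V_1$ together have at most $4br\epsilon\le r$ singular values below $1/\sqrt2$.

Invert these two matrices on their other singular directions. This gives matrices $C_1,C_2$ of norm at most $\sqrt2$ such that $C_1\Pi_1W_{>1}\Pi_2C_2^*-\Sigma_1$ has rank at most $r$. Moreover,

$$\Pi_1W_{>1}\Pi_2=\Pi_1\tilde M\Pi_2-\Delta-\Pi_1W_{\le1}\Pi_2.$$

Weyl's inequalities give

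$$\sigma_{3r}(W_{>1})\le2\sigma_{2r}(\Pi_1W_{>1}\Pi_2)\le2(\sigma_r(\Delta)+1)\le4.$$

*The cost of $W'$.* Split $W$ at 4 instead:

$$W'=\big[\Pi_1\tilde M\Pi_2+W_{>4}-\Pi_1W_{>4}\Pi_2\big]+\big[W_{\le4}-\Pi_1W_{\le4}\Pi_2\big].$$

The first bracket has rank at most $7r$. In the balanced factorization $W_{\le4}=X_0Y_0^*$, row $v$ has squared norm at most $5\ell_v$. The second bracket equals $(I-\Pi_1)X_0Y_0^*+\Pi_1X_0Y_0^*(I-\Pi_2)$. By (10), its nuclear norm is at most $10br\sqrt\epsilon\le r$.

The matrices $A_1$, $A_2$ and $A_1WA_2$ are contractions. Hence the singular values of $A_1W'A_2$ beyond the first $7r$ sum to at most $r$. The first $7r$ sum to at most $7r+\sqrt{7r}\,\|\Delta\|_F\le10r$. ∎

**Lemma 4.** *Subroutine 1 runs in $\operatorname{poly}(n,L,P)$ bit operations. The vertices it does not retain have measure at most $1/64$. There is an exceptional vertex set of measure at most $1/(64g)$ such that*

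$$|Z_{ij}-M_{ij}|\le n2^{-P/4}$$

*whenever $i$ and $j$ are retained and not exceptional.*

*Proof:* Initially $\Phi=O(nL)$. Evaluate $\Phi$ to within $1/(4n)$, and stop when the computed value is below $-16rP-1$. By Lemma 3 each iteration gains at least $1/(2n)$. There are thus $O(n(nL+rP))$ iterations.

It follows that $t$, the $a_v$ and $F(W)$ are polynomially bounded. The norms of $W$, $Z$, $A_1^{-1}$ and $A_2^{-1}$ therefore have polynomially bounded logarithms. The same holds for the radius of a ball containing the minimizer in move 3.

The ellipsoid method minimizes an approximately evaluable convex function over a ball in time polynomial in the dimension and in the logarithms of the radius and inverse accuracy [12]. Use accuracy $1/2$. Then round the real and imaginary parts of the free entries of $Z$ to multiples of $2^{-t}/(4n^2)$. This costs less than a further $1/2$ and keeps all bit lengths polynomial.

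At termination, the definition of $\Phi$ gives

$$t\ge P,\qquad\sum_v\mu(v)a_v\le t/256,\qquad F(W)\le16rt.$$

Markov's inequality gives the bound $1/64$. For $l>100r$ we have $\sigma_l(W)\le e^{0.16t}\le2^{t/4}$. Apply Lemma 2 to $\tilde M-W$ with $m=101r$ and $\nu=n2^{t/4}$. The loss is at most $3232rw\le1/(64g)$. Between retained vertices the scaling factor is at least $2^{t/2}$, which gives the error bound. ∎

### B. Recovering every entry

Put $\Gamma=2^L$ and $\Lambda=\Gamma^7$. Fix $r$ rows $I$ and $r$ columns $J$. The *labels* of a matrix $N$ with $N_{IJ}$ invertible are

$$x_i=N_{iJ}N_{IJ}^{-1},\qquad x_j=N_{Ij}.$$

If $N$ has rank $r$, then $N_{ij}=x_ix_j$. The labels of $M$ are the *true* labels. They have norm at most $\Gamma^3$, and any $r$ on one side have least singular value at least $\Gamma^{-3}$.

The *error* of a proposed label $\hat x_v$ is its distance from the true label. The *misfit* of a pair $(i,j)$ is $|\hat x_i\hat x_j-M_{ij}|$.

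**Lemma 5.** *Let $0<\zeta\le\Lambda^{-2}$.*

*(a) A pair whose two errors are at most $\zeta$ has misfit at most $\Lambda\zeta$.*

*(b) If $r$ vertices on one side have error at most $\zeta$, their labels have least singular value at least $\Gamma^{-3}/2$. A vertex with misfit at most $\zeta$ to each of them has error at most $\Lambda\zeta$.*

*(c) If $|N_{ij}-M_{ij}|\le\zeta$ on a block containing $I\times J$, then the labels of $N$ exist and have error at most $\Lambda^2\zeta$ on that block.*

*(d) Suppose all observed pairs within a vertex set $K$ have misfit at most $\zeta\le\Lambda^{-2n-2}$. Then there is $\zeta'\in[\zeta,\Lambda^{2n}\zeta]$ such that each vertex of $Q=\{v\in K:\text{error}>\zeta'\}$ has fewer than $r$ neighbors in $K\setminus Q$.*

*Proof:* In (a), the misfit is at most $2\Gamma^3\zeta+\zeta^2$.

In (b), the least singular value is at least $\Gamma^{-3}-\sqrt r\,\zeta\ge\Gamma^{-3}/2$. The matrix of the $r$ labels maps the error vector to a vector of norm at most $2\sqrt r\,\Gamma^3\zeta$. The error is thus at most $4\sqrt r\,\Gamma^6\zeta\le\Lambda\zeta$. This argument only needs $\zeta\le\Lambda^{-1}$.

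In (c), the column labels have error at most $\Lambda\zeta$. Apply (b) to the columns $J$, using $x_ix_j=N_{ij}$ for $j\in J$.

In (d), one of the intervals $(\Lambda^s\zeta,\Lambda^{s+1}\zeta]$ with $0\le s\le2n$ contains the error of no vertex. Take $\zeta'=\Lambda^s\zeta$ and apply (b). ∎

Two further ingredients are needed: a short list of choices for $I$ and $J$, and a computable form of (B).

*The list.* Put $h=\lceil r/g\rceil$, and arrange the retained rows in a cycle. Cut each window of $2hg\le4r$ consecutive rows into $2h$ groups of size $g$. For each choice of $h$ groups, list the first $r$ rows of their union. This gives at most $n4^h$ sets.

Fewer than a $1/(2g)$ fraction of the retained rows are exceptional. Some window therefore has at most $h$ exceptional rows, and some listed set has none. Form a list of column sets in the same way.

*The weights.* Let $\bar G_{ij}=G_{ij}-1/(n_1n_2)$. We seek weights $0\le G_{ij}\le1/(4rn)$ supported on $\Omega$, and numbers $\delta_v$, such that

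$$\operatorname{diag}(\delta)\succeq\begin{pmatrix}0&\bar G\\\bar G^T&0\end{pmatrix},\qquad\sum_v\delta_v\le2^{-10}. \tag{11}$$

Grothendieck's inequality bounds the maximum of a real bilinear form over unit vectors by twice its maximum over signs [1]. For the weights in (B), the maximum over signs is at most $2^{-13}$. By semidefinite duality, (11) is feasible even with the bound $2^{-11}$. This slack lets the ellipsoid method find a solution in polynomial time.

Every solution has $\delta\ge0$. Testing (11) on the vectors $(\mathbf1_S,\pm\mathbf1_T)$ gives

$$2|G(S,T)-\mu(S)\mu(T)|\le\sum_{v\in S\cup T}\delta_v. \tag{12}$$

> **Algorithm 2** Recovery by rescaling and cascading
>
> Put $H=\Lambda^{2n+4}$ and $\theta=H^{-4}$. Run Subroutine 1 with the least integer $P$ such that $n2^{-P/4}\le\theta\Lambda^{-5}$. Solve (11). For each listed pair $(I,J)$:
>
> 1. Compute the labels of $Z$. Flag the observed pairs with misfit above $\theta/2$.
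> 2. Delete a vertex cover of the flagged pairs of least measure. Also delete all vertices with $\delta_v>\mu(v)/8$.
> 3. While some vertex $v$ has total $G$-weight below $\mu(v)/2$ to the remaining vertices, delete it.
> 4. Run ICMC from the remaining labels. If it reaches all vertices, record the matrix $(\hat x_i\hat x_j)$.
>
> **Return:** the recorded matrix whose largest misfit on $\Omega$ is least.

Labels and misfits are computed to accuracy $\theta\Lambda^{-5}$. A trial is abandoned if a matrix to be inverted has computed least singular value below $\Lambda^{-1}$. Step 2 is a minimum cut problem, because the graph is bipartite.

*Proof of Theorem 1:* We have $P=O(nL)$, and there are at most $n^216^h$ trials of polynomial cost. This gives the running time.

Call a vertex *good* if it is retained and not exceptional. The other vertices have measure at most $1/32$. Consider a trial in which all vertices of $I$ and $J$ are good. By Lemmas 4 and 5(c), good vertices have error at most $\theta\Lambda^{-2}$. By Lemma 5(a), no pair of good vertices is flagged. Step 2 therefore deletes measure at most $1/32+1/128<1/16$.

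*Step 3 deletes measure less than $1/16$.* Otherwise, stop it when the deleted rows $A$ and columns $B$ first reach total measure $1/16$. One vertex has measure at most $1/64$, so the remaining rows $S$ and columns $T$ each have measure at least $3/4$. The deletion rule and (12) give

$$\tfrac12\mu(A\cup B)>G(A,T)+G(S,B)\ge\tfrac34\mu(A\cup B)-2^{-11}.$$

This contradicts $\mu(A\cup B)\ge1/16$.

*All remaining labels are accurate.* Let $K$ be the set left by Step 3. Observed pairs within $K$ have misfit at most $\theta$. Take $Q$ from Lemma 5(d), with rows $A$ and columns $B$. It contains no good vertex, so $\mu(Q)\le1/32$.

Each $v\in Q$ has weight at least $\mu(v)/2$ into $K$. Its weight into $K\setminus Q$ is at most $(r-1)/(4rn)<\mu(v)/4$. Since $\delta_v\le\mu(v)/8$ on $K$, (12) gives

$$\tfrac14\mu(Q)\le2G(A,B)\le2\mu(A)\mu(B)+\tfrac18\mu(Q)\le\big(\tfrac1{64}+\tfrac18\big)\mu(Q).$$

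Thus $Q$ is empty, and all errors in $K$ are at most $\Lambda^{2n}\theta$.

*The cascade finishes.* The complement of $K$ has measure at most $1/8$. By (C), ICMC reaches every vertex within $2n$ steps. By Lemma 5(b), the trial is not abandoned and the final errors are at most $\Lambda^{4n}\theta$. This trial has misfit at most $\Lambda^{4n+1}\theta\le H^{-2}/2$. The returned matrix therefore has misfit at most $H^{-2}$ on $\Omega$.

*Any matrix with small misfit is close to $M$.* Let $N$ have rank at most $r$, and suppose $|N_{ij}-M_{ij}|\le\zeta$ on $\Omega$, where $0<\zeta\le H^{-2}$. Apply Lemma 2 to $(N-M)-P_\Omega(N-M)$, with $m=2r$ and $\nu=n^2\zeta$. It gives $|N_{ij}-M_{ij}|\le\Lambda\zeta$ on a block of loss at most $1/8$.

Choose new sets $I,J$ inside this block. By Lemma 5(c), the labels of $N$ have error at most $\Lambda^3\zeta$ there. Apply Lemma 5(d) to all vertices, with tolerance $\Lambda^3\zeta$. The resulting set $Q$ lies outside the block, so it is empty by (C). Lemma 5(a) now gives

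$$\max_{i,j}|N_{ij}-M_{ij}|\le H\zeta.$$

For the returned matrix this is at most $H^{-1}\le2^{-L}$. If $N$ agrees exactly with $M$ on $\Omega$, letting $\zeta\to0$ gives $N=M$. ∎

## V. Conclusion and Discussions

For non-degenerate matrices with fixed rank, aspect ratio and correlation range, both erasure models of [11] allow polynomial-time recovery from $O(n\log n)$ entries. Under the assumptions of Theorems 3 and 5 for square matrices, the threshold agrees to first order with the point at which empty rows or columns appear. When observed runs are much longer than the rank, ICMC alone reaches the temporal threshold.

The results are theoretical. The constants in Algorithm 2 are very large, we report no experiments, and we do not treat noise of realistic size. For $r\gg\log n$, taking $g=1$ still gives uniqueness when $D$ is of order $r\log^2(2r)+\log n$, but the search for $I$ and $J$ then takes time exponential in $r$. Whether every entry of every non-degenerate matrix can be recovered in polynomial time at that rate is left open. It would also be of interest to treat the structured, non-expanding patterns of [7] and [20] within the same framework.
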